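# A Graph-Independent Critical Angle for Almost Global Cooperative Estimation under Imperfect Visibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the global behavior of networked observers in which some cameras hold conflicting measurements of a static target and the others see nothing. The communication graph is fixed, undirected and connected. For the gradient observer on the sphere $S^d$, we ask how large a cap the measurements may occupy if almost global convergence is to hold for all graphs, all gains and all nonempty sets of viewing cameras. We prove that the critical radius is zero for $d\le2$ and positive for $d\ge3$, and we determine it exactly for every $d\ge5$. For consistently signed unit quaternions, it corresponds to a rotation angle between $120^\circ$ and $128^\circ$. We then apply the result to the networked visual motion observer on $SO(3)$ with exact error feedback. If the measurements are less than $90^\circ$ from a common orientation, every equilibrium other than the global minimizer of the energy is exponentially unstable or winds around a noncontractible loop.

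## 1. Introduction

A camera network can estimate the pose of a target that only some of its cameras see. Hatanaka, Nishi and Fujita (2012) extended the networked visual motion observer of Hatanaka and Fujita (2011) to this situation. Every camera moves its estimate toward those of its neighbors, and a viewing camera also moves it toward its own measurement. Their averaging theorem requires both the measurements and the initial estimates to be less than $90^\circ$ from the average orientation. A blind camera, however, has no information with which to choose such an initial estimate. This raises the question of what the network does from an arbitrary initial state.

Much is known when there are no conflicting measurements. Gradient consensus on a multiply connected space such as $SO(3)$ can be trapped in twisted states (Sarlette and Sepulchre, 2009; Markdahl, 2021). Almost global convergence on $SO(3)$ has been obtained by adapting the potential to the network (Tron et al., 2012) and, with a single reference, on acyclic graphs (Li et al., 2026). On $S^d$ with $d\ge2$, Markdahl et al. (2018) proved almost global consensus for every connected undirected graph.

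For inconsistent data, the available guarantees depend on the graph. McRae and Boumal (2024) allow errors on all links and exclude spurious minima when the noise is small relative to $\lambda_2/\sqrt n$, where $\lambda_2$ is the algebraic connectivity. Ling (2026) uses the condition number of a certificate matrix. Such conditions deteriorate when there are long chains of blind cameras. One can also leave the manifold, by auxiliary variables (Sarlette and Sepulchre, 2009) or convex relaxation (Condat, 2022; Beinert et al., 2023), but this does not describe an observer whose state is the estimate itself.

In this paper, we show that the tolerable disagreement among the measurements need not depend on the network at all. Throughout, the target is static, the graph is fixed, undirected and connected, and the relative poses of the cameras are known. There are three results.

1. On $S^d$ with $d\ge3$, the observer converges almost globally to the global minimizer of its energy whenever the measurements lie in a cap of an explicit radius depending only on $d$ (Theorem 1). For consistently signed quaternions, measurements up to $120^\circ$ from a common orientation are allowed.
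2. On $SO(3)$, under the $90^\circ$ assumption on the measurements alone, topological twisting is the only obstruction to almost global convergence (Theorem 2).
3. The radius in Theorem 1 is optimal for all $d\ge5$, and $120^\circ$ cannot be replaced by $128^\circ$. On $S^2$, no positive radius works (Theorem 3). Thus the theorem of Markdahl et al. (2018) survives conflicting measurements, uniformly in the graph, exactly when $d\ge3$.

Proving instability by summing second variations is an idea of Lawson and Simons (1973). Leung (1982) and Schoen and Uhlenbeck (1984) used it for harmonic maps, and Markdahl et al. (2018) for networks. The usual vector fields would move the measurements, so we construct fields that vanish on a cap and combine them with a first variation. The counterexample on $S^2$ is motivated by the large harmonic maps of Brezis and Coron (1983). Its discretization follows the local minimizer principle of Kohn and Sternberg (1989).

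## 2. Problem Statement

### 2.1 Situation under Consideration

Let $\mathcal V=\{1,\dots,n\}$ be the set of cameras and $\mathcal V_f\neq\emptyset$ the fixed subset viewing the target. Camera $i\in\mathcal V_f$ has a constant orientation measurement $Q_i\in SO(3)$, and these measurements may differ. All quantities are expressed in the world frame.

As in the analysis of Hatanaka et al. (2012), the error between an estimate and the local measurement is taken to be available exactly. For large errors, this means that a viewing camera recovers its measurement from the image without linearization.

### 2.2 Communication Model

**Assumption 1.** The communication graph $G$ on $\mathcal V$ is connected and undirected, and does not change in time.

For each $i\in\mathcal V_f$ we add a node $o_i$, linked only to $i$, whose state is frozen at the measurement. Let $\mathcal L$ be the set of all links, and write $j\sim i$ if $\{i,j\}\in\mathcal L$. Each link has a gain $k_{ij}=k_{ji}>0$. We speak of *uniform gains* if $k_{ij}=k_s$ on communication links and $k_{io_i}=k_e$ on sensing links.

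## 3. Networked Visual Motion Observer

### 3.1 Review of Previous Works

The position part of the observer of Hatanaka et al. (2012) is $\dot p_i=\sum_{j\sim i}k_{ij}(p_j-p_i)$. It is linear and globally convergent, so we consider only the orientation part,
$$
\dot R_i=R_i\sum_{j\sim i}k_{ij}\,\mathrm{sk}(R_i^TR_j),\qquad R_{o_i}=Q_i,\tag{1}
$$
where $\mathrm{sk}(M)=(M-M^T)/2$. Up to a constant factor, this is the gradient descent flow of
$$
U(R)=\sum_{\{i,j\}\in\mathcal L}k_{ij}\,\mathrm{tr}(I_3-R_i^TR_j).
$$
If $q_i\in S^3$ is a unit quaternion of $R_i$ and $c_{ij}=\langle q_i,q_j\rangle$, then
$$
U=4\sum_{\mathcal L}k_{ij}(1-c_{ij}^2),\qquad \dot q_i=\sum_{j\sim i}k_{ij}c_{ij}(q_j-c_{ij}q_i).\tag{2}
$$

### 3.2 The Observer on Spheres

For measurements $y_i\in S^d\subset\mathbb R^{d+1}$, the corresponding observer is
$$
\dot x_i=\sum_{j\sim i}k_{ij}\big(x_j-\langle x_i,x_j\rangle x_i\big),\qquad x_{o_i}=y_i.\tag{3}
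$$
It is the gradient descent flow on $(S^d)^n$ of
$$
E(x)=\sum_{\mathcal L}k_{ij}\big(1-\langle x_i,x_j\rangle\big).
$$
For $d=2$ it estimates a direction, and for $d=3$ an orientation.

Fix $e\in S^d$, which the observer does not use, and define the cap
$$
C_r=\{x\in S^d:\langle x,e\rangle\ge\cos r\}.
$$
For $d=3$, let $R_c$ be the rotation represented by $e$. Then $C_r$ represents the orientations within rotation angle $2r$ of $R_c$. The condition $y_i\in C_r$ includes a consistent choice of signs for the measured quaternions. Observer (1) needs no such choice.

## 4. Global Averaging Performance

### 4.1 Definitions

An equilibrium is *weakly stable* if the Hessian of the energy is positive semidefinite there. Otherwise it is exponentially unstable.

We use three standard facts on gradient flows of real analytic functions on compact analytic Riemannian manifolds.

- (F1) Every trajectory converges to an equilibrium (Łojasiewicz, 1984).
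- (F2) The initial states whose limit is not weakly stable form a null set. This follows from the center-stable manifold theorem; see McRae and Boumal (2024, Section 1.2).
- (F3) Every local minimizer is Lyapunov stable (Absil and Kurdyka, 2006).

**Definition 1.** A radius $r\in(0,\pi/2)$ is *safe* on $S^d$ if (3) has exactly one weakly stable equilibrium for every connected graph, all gains, every nonempty $\mathcal V_f$ and all measurements in $C_r$. The *critical radius* $r_d^*$ is the supremum of the safe radii, or zero if there are none.

**Definition 2.** Suppose that every $Q_i$ is less than a half turn from $R_c$, and let $y_i$ be its quaternion with $\langle y_i,e\rangle>0$. A state of (1) is *untwisted* if the signs of its quaternions $q_i$ can be chosen so that $\langle q_i,q_j\rangle\ge0$ on every link, with $q_{o_i}=y_i$. Otherwise it is *twisted*.

To interpret Definition 2, join linked orientations by shortest geodesics, omit links that are exact half turns, and join each $Q_i$ to $R_c$. By path lifting, the state is twisted exactly when some cycle of this graph traces a noncontractible loop in $SO(3)$.

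### 4.2 Convergence Analysis

We first identify the desired equilibrium. The following lemma is a discrete counterpart of the uniqueness of small harmonic maps (Jäger and Kaul, 1979).

**Lemma 1.** *Suppose that Assumption 1 holds.*

*(i) If all $y_i\in C_r$ with $0<r<\pi/2$, then (3) has exactly one equilibrium $x^\circ$ with $\langle x_i^\circ,e\rangle>0$ for all $i$. It lies in $C_r^n$.*

*(ii) If all $Q_i$ are within an angle $\Theta\in(0,\pi/2)$ of $R_c$, then (1) has exactly one equilibrium $R^\circ$ whose estimates are all less than $\pi/2$ from $R_c$. They are all within $\Theta$ of $R_c$.*

*In both cases, this equilibrium is the unique global minimizer of the energy and has a positive definite Hessian.*

*Proof.* See Appendix A.

For $d\ge3$, define $\vartheta_d\in(\pi/4,\pi/2]$ and $\rho_d\in(0,\pi/2)$ by
$$
\cos2\vartheta_d=-\frac{2}{d-1},\qquad
\rho_d+\frac{\tan\rho_d}{d-1}=\pi-\vartheta_d+\sin\vartheta_d\cos\vartheta_d.\tag{4}
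$$
The left side of the second equation increases from $0$ to $\infty$, so $\rho_d$ is well defined. The main result excludes all other weakly stable equilibria.

**Theorem 1.** *Let $d\ge3$ and $0<r\le\rho_d$, or let $d=3$ and $0<r\le\pi/3$. Suppose that Assumption 1 holds and all measurements lie in $C_r$. Then, for all gains and every nonempty $\mathcal V_f$, the global minimizer $x^\circ$ is the only weakly stable equilibrium of (3). It is locally exponentially stable and attracts almost every initial state in $(S^d)^n$.*

*Proof.* See Appendix B.

Since Theorem 1 holds for all gains, it can be applied to the state-dependent gains $k_{ij}c_{ij}$ in (2). This gives the following description of the original observer.

**Theorem 2.** *Suppose that Assumption 1 holds and all $Q_i$ are within an angle $\Theta>0$ of $R_c$. The following hold for all gains and every nonempty $\mathcal V_f$.*

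*(i) If $\Theta\le120^\circ$, every weakly stable untwisted equilibrium of (1) has all its estimates within $\Theta$ of $R_c$.*

*(ii) If $\Theta<90^\circ$, the global minimizer $R^\circ$ is the only weakly stable untwisted equilibrium. Consequently, almost every trajectory of (1) converges either to $R^\circ$ or to a twisted equilibrium.*

*Proof.* See Appendix C.

With $R_c$ equal to the average orientation, the hypothesis of (ii) is Assumption 2(ii) of Hatanaka et al. (2012). Nothing is assumed about the initial estimates. Under this hypothesis, the signs of the inner products on the links decide whether a weakly stable equilibrium is globally optimal.

**Remark 1.** These equilibria perform the intended averaging. Fix the graph, take uniform gains and let $k_e/k_s\to0$. Comparing energies with the best consensus state shows that every limit point of the global minimizers is a consensus state minimizing the sensing cost. Hence $x_i^\circ$ tends to $\sum_jy_j/|\sum_jy_j|$, and $R_i^\circ$ tends to the Euclidean mean of the $Q_j$. The latter is unique, since $R_c^T\sum_jQ_j$ has a positive definite symmetric part and hence a positive determinant.

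## 5. Sharpness through Counterexamples

We finally show that the radii in Theorem 1 are optimal or nearly so. The counterexamples use uniform gains and long chains of blind cameras.

**Theorem 3.** *Let $r<\pi/2$ satisfy one of the following:*

- *(a) $d\in\{1,2\}$ and $r>0$;*
- *(b) $d=3$ and $r\ge64^\circ$;*
- *(c) $d=4$ and $r\ge73.5^\circ$;*
- *(d) $d\ge5$ and $r>\rho_d$.*

*Then, for any $k_e,k_s>0$, there are a connected graph, a nonempty $\mathcal V_f$ and measurements in $C_r$ such that $E$ has a local minimizer different from $x^\circ$. For this network, a nonempty open set of initial states does not converge to $x^\circ$.*

*Moreover, the conclusion of Theorem 2(i) fails for $\Theta=128^\circ$.*

*Proof.* See Appendix D.

Theorems 1 and 3 give the following values.

| Dimension | Critical radius |
|---|---|
| $d=1,2$ | $r_d^*=0$ |
| $d=3$ | $60^\circ\le r_3^*\le64^\circ$ (rotation angle $120^\circ$ to $128^\circ$) |
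| $d=4$ | $\rho_4\le r_4^*\le73.5^\circ$, where $\rho_4\approx73.0^\circ$ |
| $d\ge5$ | $r_d^*=\rho_d$; for example, $r_5^*\approx77.9^\circ$ |

By (4), $\pi/2-r_d^*\sim4/((\pi+2)d)$ as $d\to\infty$.

## 6. Conclusion

For a static target and connected undirected graphs, the observer on $S^d$ tolerates a fixed disagreement among its measurements, independently of the network and the gains, exactly when $d\ge3$. We have determined the critical radius for $d\ge5$. For $d=3,4$ we have only enclosed it in short intervals, and its exact value remains open. On $SO(3)$, with measurements less than $90^\circ$ from a common orientation, every spurious weakly stable equilibrium is twisted.

## Appendix A. Proof of Lemma 1

*Existence.* Put $t_i=\langle x_i,e\rangle$. If $x\in C_r^n$ and $t_i=\cos r$, then
$$
\dot t_i=\sum_{j\sim i}k_{ij}\big(t_j-\langle x_i,x_j\rangle t_i\big)\ge0.
$$
Thus $C_r^n$ is positively invariant, and it contains an equilibrium by (F1). The same argument applies to (2) with $r=\Theta/2<\pi/4$, because all $c_{ij}$ are positive on $C_r^n$.

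*A positive quadratic form.* Suppose that $\varphi_j>0$ at all nodes, and that numbers $\lambda_i$ satisfy
$$
\lambda_i\varphi_i\ge\sum_{j\sim i}k_{ij}\varphi_j\qquad(i\in\mathcal V).\tag{5}
$$
For vectors or matrices $z_i$ with $z_{o_i}=0$, expanding the squares gives
$$
\mathcal B(z):=\frac12\sum_{i\in\mathcal V}\lambda_i|z_i|^2-\sum_{\mathcal L}k_{ij}\langle z_i,z_j\rangle
\ge\frac12\sum_{\mathcal L}k_{ij}\varphi_i\varphi_j\Big|\frac{z_i}{\varphi_i}-\frac{z_j}{\varphi_j}\Big|^2.
$$
The right side is positive definite by connectivity. It therefore suffices to show that a displacement $z$ from any equilibrium in the stated region, to any other state, increases the energy by at least $\mathcal B(z)$.

*Part (i).* At an equilibrium, $\sum_jk_{ij}x_j=\lambda_ix_i$ for some $\lambda_i$. Hence (5) holds with $\varphi_i=t_i$. If $x+z$ is another state, then $\langle x_i,z_i\rangle=-|z_i|^2/2$, and so $E(x+z)-E(x)=\mathcal B(z)$.

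*Part (ii).* At an equilibrium, $\Lambda_i=R_i^T\sum_jk_{ij}R_j$ is symmetric. The smallest eigenvalue of the symmetric part of $R_i^TR_j$ is $2c_{ij}^2-1$. Hence
$$
\Lambda_i\succeq\lambda_iI_3,\qquad\lambda_i:=\sum_{j\sim i}k_{ij}(2c_{ij}^2-1).
$$
If $R+z$ is another state, then $R_i^Tz_i+z_i^TR_i=-z_i^Tz_i$. Therefore
$$
U(R+z)-U(R)=\frac12\sum_i\mathrm{tr}(z_i\Lambda_iz_i^T)-\sum_{\mathcal L}k_{ij}\langle z_i,z_j\rangle\ge\mathcal B(z).
$$
To verify (5), put $t_i=\langle q_i,e\rangle$ and $\varphi_i=2t_i^2-1>0$. The Gram determinant of $e,q_i,q_j$ is
$$
\Gamma_{ij}=1-t_i^2-t_j^2-c_{ij}^2+2c_{ij}t_it_j\ge0,
$$
and
$$
(2c_{ij}^2-1)\varphi_i-\varphi_j=2\Gamma_{ij}-4t_ic_{ij}(t_j-c_{ij}t_i).
$$
Multiply by $k_{ij}$ and sum over $j\sim i$. The last term sums to zero by (2), which proves (5). ∎

## Appendix B. Proof of Theorem 1

By Lemma 1, it suffices to treat the radii $r=\rho_d$ and, for $d=3$, $r=\pi/3$. Put $m=d-1$ and $b=\pi-r$. We use polar coordinates about $-e$:
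$$
x=s\omega-ce,\qquad s=\sin\theta,\quad c=\cos\theta,\quad\omega\in S^m\subset e^\perp.
$$
Then $C_r=\{\theta\ge b\}$, and $\nu=c\omega+se$ is the unit vector in the $\theta$ direction.

Let $e_1,\dots,e_d$ be an orthonormal basis of $e^\perp$, and put $\omega_l=\langle\omega,e_l\rangle$ and $T_l=e_l-\omega_l\omega$. Given functions $\alpha,\beta,g,h$ of $\theta$, define the vector fields
$$
X_l=\alpha\omega_l\nu+\beta T_l\quad(1\le l\le d),\qquad X_0=g\nu,\qquad W=h\nu.\tag{6}
$$
With $A=(\beta-c\alpha)/s$, define also
$$
\begin{aligned}
I_1&=\alpha'^2+m\beta'^2-m\beta^2+g'^2+h',\\
I_2&=2A^2-m\beta^2+g^2(\cot^2\theta-1)+h\cot\theta.
\end{aligned}
$$
We will see that $I_1$ and $I_2$ are the combined variations of the energy of a short radial link and a short tangential link, respectively.

**Lemma 2.** *For the above radii, there are continuous, piecewise smooth functions $\alpha,\beta,g,h$ on $[0,\pi]$, with no breakpoint at $\pi/2$, such that:*

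1. *they vanish on $[b,\pi]$, and $\alpha>0$ on $[0,b)$;*
2. *$\alpha(0)=\beta(0)$ and $g(0)=h(0)=0$;*
3. *$I_1\le0$ and $I_2\le0$ on every piece.*

*Proof.* Put $\mu=b-(\tan r)/m$. In both cases below, $0<\mu\le\pi/2$.

*The outer piece.* On an interval ending at $b$, take
$$
\alpha=b-\theta,\qquad\beta=\frac{s+c\tan r}{m},\qquad g=\kappa\alpha,\qquad h=-\alpha\alpha'-m\beta\beta'-gg',\tag{7}
$$
where $\kappa$ is a constant. These functions vanish at $b$. Since $\alpha''=g''=0$ and $\beta''=-\beta$, we have $I_1=0$. Using $\beta s+\beta'c=1/m$, we obtain
$$
\begin{aligned}
A&=\frac1m+(\theta-\mu)\cot\theta,\\
I_2&=A(2A-1)+\kappa^2\big[\alpha^2(\cot^2\theta-1)+\alpha\cot\theta\big].
\end{aligned}\tag{8}
$$
On $[\pi/2,b]$ we have $\alpha,\beta\ge0$, $c\le0$ and $\theta\ge\mu$. Hence $0\le A\le1/m\le1/2$ there.

*Case $r=\rho_d$.* Take $\kappa=0$. By (4),
$$
\mu=\vartheta_d-\sin\vartheta_d\cos\vartheta_d=\sup_{0<\theta<\pi/2}\Big[\theta-\Big(\frac12-\frac1m\Big)\tan\theta\Big],
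$$
because the bracket is concave and $\cos^2\vartheta_d=1/2-1/m$. By (8), this gives $A\le1/2$ on $(0,\pi/2)$.

Moreover, $A>0$ on $[\mu,\pi/2]$ and $A\to-\infty$ as $\theta\to0$. Let $\theta_0$ be the largest zero of $A$ in $(0,\mu)$. We use (7) on $[\theta_0,b]$, where $0\le A\le1/2$ and hence $I_2\le0$.

On $[0,\theta_0]$, take
$$
\alpha=b-\theta_0,\qquad\beta=\alpha c,\qquad g=0,\qquad h=m\alpha^2sc.
$$
Here $A=I_1=I_2=0$. Since $A$ and $I_2$ vanish at $\theta_0$ from both sides, $\beta$ and $h$ are continuous there.

*Case $d=3$, $r=\pi/3$.* Now $m=2$ and $\mu=2\pi/3-\sqrt3/2$. We use (7) on $[\mu,b]$ with $\kappa^2=1/10$. On $[\pi/2,b]$ we have $-1<\cot\theta\le0$, so both terms of $I_2$ in (8) are nonpositive.

On $[\mu,\pi/2]$, put $t=\pi/2-\theta\in[0,t_0]$, where $t_0=\sqrt3/2-\pi/6\in(0.342,0.343)$. Then
$$
u:=\tan t\le1.042\,t,\qquad\alpha=\frac\pi6+t\le\frac{\sqrt3}2,\qquad2A=1+2(t_0-t)u\le1.062.
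$$
It follows that
$$
10A(2A-1)=20A(t_0-t)u\le11.1\,t(0.343-t)
$$
and
$$
\begin{aligned}
\alpha(\alpha-u)-\alpha^2u^2&\ge(0.523+t)(0.523-0.042t)-0.815t^2\\
&\ge0.273+0.5t-0.86t^2.
\end{aligned}
$$
Hence $-10I_2\ge0.273-3.31t+10.24t^2$. This quadratic has a negative discriminant, so $I_2<0$.

At $\theta=\mu$ we have $\alpha=\sqrt3/2$, $A=1/2$ and $g^2=0.3A^2$. On $[0,\mu]$, put $A_0=1/(2\sin\mu)$ and take
$$
\alpha=\frac{\sqrt3}2+2A_0(c-\cos\mu),\qquad\beta=c\alpha+A_0s^2,\qquad g=\sqrt{0.3}\,A_0s.
$$
Then $A=A_0s$, and the three functions are continuous at $\mu$. Define
$$
H=\tan\theta\,\big[2\beta^2-2A^2-g^2(\cot^2\theta-1)\big],
$$
so that $I_2=(h-H)\cot\theta$. The inequality on the outer piece gives $\sigma:=H(\mu)-h(\mu+)\ge0$.

Take $h=H-\sigma\theta/\mu$ on $[0,\mu]$. Then $h$ is continuous, $h(0)=0$ and $I_2\le0$. Since $\beta'+\beta\tan\theta=A_0s^3/c$, differentiation gives
$$
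\begin{aligned}
I_1+\frac\sigma\mu
&=\alpha'^2+2(\beta'+\beta\tan\theta)^2-2(A^2\tan\theta)'+g^2(4+\tan^2\theta)\\
&=-A^2\Big(3.1-2c^2-\frac{0.3}{c^2}\Big).
\end{aligned}
$$
Here $c^2\ge\sin^2t_0>0.11$. The last bracket is concave in $c^2$ and positive at $c^2=0.11$ and $c^2=1$. Thus $I_1\le0$. ∎

By items 1 and 2, the fields (6) are Lipschitz on $S^d$ and vanish on $C_r$. For a vector field $X$, put
$$
\begin{aligned}
\mathcal D_X(x,y)&=-\langle X(x),y\rangle-\langle x,X(y)\rangle,\\
\mathcal H_X(x,y)&=\langle x,y\rangle\big(|X(x)|^2+|X(y)|^2\big)-2\langle X(x),X(y)\rangle.
\end{aligned}
$$
These are the first and second derivatives of $1-\langle x,y\rangle$ when $x$ and $y$ move along geodesics with initial velocities $X(x)$ and $X(y)$.

**Lemma 3.** *For all $x,y\in S^d$,*
$$
K(x,y):=\sum_{l=0}^d\mathcal H_{X_l}(x,y)+\mathcal D_W(x,y)\le0.
$$
*The inequality is strict if $x\in C_r$ and $y\notin C_r$.*

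*Proof.* If $y=x$, then $K=0$. If $y=-x$, then $K=-\sum_l|X_l(x)+X_l(y)|^2$, and both claims follow from item 1 of Lemma 2.

Otherwise, let $\gamma:[0,\delta]\to S^d$, $0<\delta<\pi$, be the unit speed geodesic from $x$ to $y$. Let $D$ denote covariant differentiation along it. Write $X=v\dot\gamma+Z$, with $Z$ orthogonal to the plane of $\gamma$. Then
$$
\mathcal H_X=\cos\delta\,\big(v(\delta)-v(0)\big)^2+\Big[\cos\delta\,\big(|Z(0)|^2+|Z(\delta)|^2\big)-2\langle Z(0),Z(\delta)\rangle\Big].
$$
By the Cauchy–Schwarz inequality and $\delta\cos\delta<\sin\delta$, the first term is at most $\sin\delta\int\dot v^2$. Equality holds only if $v$ is constant.

Since $\delta<\pi$, the integral $\int(|\dot Z|^2-|Z|^2)$ with given endpoint values is minimized by the solution of $\ddot Z+Z=0$. Its minimum is the bracket divided by $\sin\delta$. Therefore
$$
\mathcal H_X\le\sin\delta\int_0^\delta\big(|DX|^2-|X|^2+\langle X,\dot\gamma\rangle^2\big).\tag{9}
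$$
We also have $\mathcal D_W=\sin\delta\int_0^\delta\langle DW,\dot\gamma\rangle$.

The geodesic meets the poles and the breakpoints at finitely many times. At all other times,
$$
s^2|\dot\omega|^2=1-\dot\theta^2,\qquad D\nu=c\dot\omega,\qquad DT_l=-c\dot\omega_l\nu-\omega_l\dot\omega.
$$
Thus, for $l\ge1$,
$$
DX_l=\big[\dot\theta\alpha'\omega_l+(\alpha-c\beta)\dot\omega_l\big]\nu+\dot\theta\beta'T_l+(c\alpha-\beta)\omega_l\dot\omega.
$$
Using $\sum_l\omega_lT_l=0$ and $\sum_l|T_l|^2=m$, we find
$$
\begin{aligned}
\sum_{l\ge1}|DX_l|^2&=\dot\theta^2(\alpha'^2+m\beta'^2)+(1-\dot\theta^2)(2A^2+\alpha^2-\beta^2),\\
\sum_{l\ge1}\big(|X_l|^2-\langle X_l,\dot\gamma\rangle^2\big)&=\dot\theta^2m\beta^2+(1-\dot\theta^2)\big(\alpha^2+(m-1)\beta^2\big).
\end{aligned}
$$
For $X_0$, the integrand in (9) is $\dot\theta^2g'^2+(1-\dot\theta^2)g^2(\cot^2\theta-1)$. Finally,
$$
\langle DW,\dot\gamma\rangle=\dot\theta^2h'+(1-\dot\theta^2)h\cot\theta.
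$$
Adding these expressions yields
$$
K(x,y)\le\sin\delta\int_0^\delta\big[\dot\theta^2I_1+(1-\dot\theta^2)I_2\big]\le0.
$$

Suppose that $x\in C_r$, $y\notin C_r$ and $K(x,y)=0$. Then every $v_l=\langle X_l,\dot\gamma\rangle$ is constant, and hence zero. However, at some time we have $0<\theta<b$ and $\dot\theta\ne0$. At that time $\sum_lv_l^2\ge\alpha^2\dot\theta^2>0$, a contradiction. ∎

We can now prove Theorem 1. Let $x$ be a weakly stable equilibrium. The fields (6) vanish at the measurements, so they define admissible variations. The first variation of $E$ along $W$ is zero, and its second variations along the $X_l$ are nonnegative. Hence
$$
\sum_{\mathcal L}k_{ij}K(x_i,x_j)\ge0.
$$
By Lemma 3, no link joins a point of $C_r$ to a point outside $C_r$. Connectivity gives $x\in C_r^n$, and Lemma 1 gives $x=x^\circ$. Local exponential stability follows from the positive definite Hessian, and almost global convergence from (F1) and (F2). ∎

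## Appendix C. Proof of Theorem 2

Let $R$ be a weakly stable untwisted equilibrium, with quaternions $q_i$ as in Definition 2. Put $c_{ij}=\langle q_i,q_j\rangle\ge0$, and let $E_w$ be the energy $E$ on $(S^3)^n$ with gains $w_{ij}=k_{ij}c_{ij}$. Regarding $U$ as a function of quaternions $x$, we obtain from (2)
$$
\frac18U(x)=\text{const}+E_w(x)-\frac12\sum_{\mathcal L}k_{ij}\big(\langle x_i,x_j\rangle-c_{ij}\big)^2.\tag{10}
$$
The last sum is nonnegative and vanishes at $q$. Hence $q$ is a critical point of $E_w$ with positive semidefinite Hessian.

Delete the links with $w_{ij}=0$, and suppose that some component contains no measurement node. By Assumption 1, a deleted link $\{i,j\}$ leaves this component, with $i$ inside it. Rotate all quaternions of the component by an angle $\epsilon$ in the plane of the orthogonal vectors $q_i,q_j$. This leaves $E_w$ unchanged, so by (10) it lowers $U$ by at least $4k_{ij}\sin^2\epsilon$. This contradicts weak stability.

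Thus Theorem 1 applies, with $r=\Theta/2\le\pi/3$, to every component containing a camera. It gives $q_i\in C_r$ for all $i$, which proves (i).

If $\Theta<\pi/2$, Lemma 1(ii) now gives $R=R^\circ$. Conversely, $R^\circ$ is untwisted, because any two points of $C_{\Theta/2}$ have a positive inner product. Facts (F1) and (F2) complete the proof. ∎

## Appendix D. Proof of Theorem 3

We construct stable states for a continuum of cameras and transfer them to finite networks.

Let $M$ be a unit sphere and $y:M\to S^d$ a smooth map. Let $\chi\ge0$ be a continuous function on $M$, not identically zero, such that $y(\omega)\in C_r$ whenever $\chi(\omega)>0$. For $u\in H^1(M;S^d)$, put
$$
J(u)=\int_M\Big(\frac12|\nabla u|^2+F(\omega,u)\Big),\qquad F(\omega,x)=\frac12\chi(\omega)\,\mathrm{dist}(x,y(\omega))^2.
$$
Consider a smooth critical point $u_0$ with $\mathrm{dist}(u_0,y)<\pi$ everywhere. It satisfies
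$$
-\Delta u_0-|\nabla u_0|^2u_0+\mathrm{grad}\,F=0.\tag{11}
$$
Let $P$ be the tangent projection at $u_0$. For $z\in H^1(M;\mathbb R^{d+1})$, define
$$
\mathcal Q(z)=\int_M\Big(|\nabla z|^2-|\nabla u_0|^2|z|^2+\mathrm{Hess}\,F(Pz,Pz)\Big).
$$

**Lemma 4.** *Suppose that $\mathcal Q$ is positive on all nonzero tangent fields and that $\langle u_0,e\rangle<0$ somewhere. Then, for any $k_e,k_s>0$, there is a connected network with uniform gains and measurements in $C_r$ such that $E$ has a local minimizer with the following properties: every link has length less than $\pi/4$, and $\langle x_i,e\rangle<0$ for some $i$. For $d=3$, the same holds for $U$ as a function of quaternions.*

*Proof.* Let $\|\cdot\|$ denote the $L^2$ norm.

*Step 1: $u_0$ is a strict local minimizer in $L^2$.* Otherwise there are maps $u_j=u_0+z_j$ with $0<\|z_j\|\to0$ and $J(u_j)\le J(u_0)$. From (11), the identity $\langle z_j,u_0\rangle=-|z_j|^2/2$ and Taylor's formula for $F$, we obtain
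$$
0\ge2\big(J(u_j)-J(u_0)\big)=\mathcal Q(z_j)+O\Big(\int|z_j|^3\Big).
$$
Since $|z_j|\le2$, the functions $v_j=z_j/\|z_j\|$ are bounded in $H^1$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to some $v$ with $\|v\|=1$.

The $z_j$ are bounded and tend to zero in measure, so $\int|z_j||v_j|^2\to0$. Also $\langle v_j,u_0\rangle=-|z_j||v_j|/2\to0$ in $L^1$. Hence $v$ is tangent and $\mathcal Q(v)\le0$, a contradiction.

Fix $\eta>0$ so that $J(u)>J(u_0)$ whenever $0<\|u-u_0\|\le\eta$. Take $\eta$ so small that every map in this ball has $\langle u,e\rangle<0$ on a set of positive measure.

*Step 2: a weighted finite network.* Partition $M$ into finitely many cells $M_i$ of positive measure and diameter at most $\epsilon$. With $p_\epsilon$ the heat kernel of $M$, put
$$
w_{ij}=\frac1\epsilon\int_{M_i}\int_{M_j}p_\epsilon>0,\qquad\chi_i=\int_{M_i}\chi.
$$
Choose $\omega^i\in M_i$, with $\chi(\omega^i)>0$ if $\chi_i>0$, and define
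$$
J_\epsilon(x)=\frac12\sum_{i<j}w_{ij}\,\mathrm{dist}(x_i,x_j)^2+\frac12\sum_i\chi_i\,\mathrm{dist}(x_i,y(\omega^i))^2.
$$
Identify $x$ with a step function. Let $\hat x_l$ be its coefficients in an orthonormal eigenbasis of $-\Delta$, with eigenvalues $\lambda_l$. Arcs are at least as long as chords, so the first term of $J_\epsilon$ is at least
$$
\frac1{4\epsilon}\iint p_\epsilon|x(\omega)-x(\omega')|^2=\frac12\sum_l\frac{1-\exp(-\epsilon\lambda_l)}{\epsilon}\,|\hat x_l|^2.\tag{12}
$$
The multipliers increase with $\lambda_l$ and tend to $\lambda_l$ as $\epsilon\to0$. Thus a sequence with $\epsilon\to0$ and bounded $J_\epsilon$ has an $L^2$ convergent subsequence. By Fatou's lemma and convergence of the sensing term, its limit $u$ satisfies $J(u)\le\liminf J_\epsilon$ along that subsequence.

For the sampled state $x_i^0=u_0(\omega^i)$, we have $\limsup J_\epsilon(x^0)\le J(u_0)$. Indeed, sampling changes each distance by $O(\epsilon)$, and hence changes the square root of the first term by $O(\epsilon^{1/2})$. For $u_0$ itself, (12) is at most $\frac12\int|\nabla u_0|^2$. Replacing chords by arcs costs $O(\epsilon)$, since $\iint p_\epsilon|\omega-\omega'|^4=O(\epsilon^2)$.

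Together with Step 1, these facts give, for a sufficiently small fixed $\epsilon$,
$$
\|x^0-u_0\|<\eta,\qquad J_\epsilon(x^0)<\inf\{J_\epsilon(x):\|x-u_0\|=\eta\}.\tag{13}
$$

*Step 3: uniform gains.* Replace each term of $J_\epsilon$ with weight $w>0$ by a path of $\lceil N/w\rceil$ links through new cameras. On a path ending at a measurement, the last link is a sensing link. For large $N$, this is a connected network of the type in Section 2.

Let $f(t)=1-\cos t$ for $E$, and $f(t)=\frac12\sin^2t$ for $U$. The energy is a positive multiple of
$$
E_N=\frac N{k_s}\sum_{\mathcal L}k_{ij}f\big(\mathrm{dist}(x_i,x_j)\big).
$$
Minimize $E_N$ over the compact set where all links have length at most $\pi/4$ and the old nodes satisfy $\|x-u_0\|\le\eta$. Equal spacing along geodesics shows that the minimum is at most $J_\epsilon(x^0)+o(1)$ as $N\to\infty$.

Since $f(t)\ge t^2/4$ on $[0,\pi/4]$, all links of a minimizer have length $O(N^{-1/2})$. Now use $f(t)=t^2/2+O(t^4)$ and the Cauchy–Schwarz inequality on the communication links of each path. This gives $E_N\ge J_\epsilon(x)-o(1)$ at the minimizer.

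By (13), no constraint is active for large $N$. The minimizer is therefore an unconstrained local minimizer, and it has the stated properties. ∎

In each case of Theorem 3, it remains to exhibit a suitable $u_0$. The resulting local minimizer differs from $x^\circ\in C_r^n$, and (F3) provides the open set of initial states.

*Case (a).* Take $M=S^d$ and $u_0=y=\mathrm{id}$, with $\chi$ supported in $C_r$. On tangent fields,
$$
\mathcal Q(X)=\int\big(|DX|^2-(d-1)|X|^2\big)+\int\chi|X|^2.
$$
For $d=1$, the first integral is nonnegative and vanishes only on parallel fields. For $d=2$, Bochner's formula identifies it with the quadratic form of $\Delta_H-2$, where the Hodge Laplacian $\Delta_H$ on one-forms has least eigenvalue $2$. In both cases its null fields are analytic, so a nonzero null field cannot vanish on $\{\chi>0\}$. Hence $\mathcal Q$ is positive.

*Cases (b)–(d).* Take $M=S^m\subset e^\perp$ with $m=d-1\ge2$. Fix $\theta\in(0,\pi/2)$, and put $s=\sin\theta$, $c=\cos\theta$ and $L=\pi-r-\theta$. Define
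$$
u_0=s\omega-ce,\qquad y=(\sin r)\omega+(\cos r)e,\qquad\chi=\frac{msc}L.
$$
Thus the estimates form a small sphere in the hemisphere opposite to the measurements. Equation (11) holds, because $-\Delta u_0-|\nabla u_0|^2u_0=msc\,\nu$ and $\mathrm{grad}\,F=-\chi L\nu$.

We claim that $\mathcal Q$ is positive if
$$
L(\tan\theta-\cot\theta)<1,\qquad\theta-\Big(\frac12-\frac1m\Big)\tan\theta>\pi-r-\frac{\tan r}m.\tag{14}
$$
Write a tangent field as $X=\psi\nu+Z$, with $Z$ tangent to $S^m$. Then $\mathrm{Hess}\,F(X,X)=\chi(\psi^2+L\cot L\,|Z|^2)$. Differentiation and integration by parts give
$$
\mathcal Q(X)=\int\Big(|\nabla\psi|^2+a_1\psi^2+4c\,\psi\,\mathrm{div}Z+|DZ|^2+(a_2+m-1)|Z|^2\Big),
$$
where $D$ is now the covariant derivative on $S^m$ and
$$
a_1=m(c^2-s^2)+\frac{msc}L,\qquad a_2=2-m-ms^2+msc\cot L.
$$
This form splits under the Hodge decomposition of $Z$ and the expansion in spherical harmonics. We check each part.

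For divergence-free $Z$, the Bochner–Yano identity gives $\int|DZ|^2\ge(m-1)\int|Z|^2$. Hence $\mathcal Q\ge(mc\sin r/\sin L)\|Z\|^2$, and this coefficient is positive.

For constant $\psi$, positivity means $a_1>0$. This is the first condition of (14).

Finally, let $Y$ be a normalized spherical harmonic with eigenvalue $\lambda>0$. For $\psi=\xi Y$ and $Z=\zeta\nabla Y/\sqrt\lambda$, Bochner's formula gives
$$
\mathcal Q=(\lambda+a_1)\xi^2-4c\sqrt\lambda\,\xi\zeta+(\lambda+a_2)\zeta^2.
$$
At the first eigenvalue $\lambda=m$, we have
$$
m+a_1=mc^2\Big(2+\frac{\tan\theta}L\Big),\qquad m+a_2=2-\frac{m\tan\theta}{\tan r+\tan\theta}.
$$
The determinant is positive exactly when $2(\tan r+\tan\theta)>m(2L+\tan\theta)$, which is the second condition of (14). In particular, $m+a_2>0$.

All further eigenvalues satisfy $\lambda\ge2(m+1)$. For them, $\lambda+a_1>\lambda$ and $\lambda+a_2>4$, so the determinant is again positive. This proves the claim.

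We now verify (14). In (b) and (c) it suffices to treat the smallest radius, since the caps are nested.

- In (b), take $r=64^\circ$ and $\theta=1.01$. Then $L<1.015$ and $\tan\theta-\cot\theta<0.965$. The second condition holds because $\pi-r-\frac12\tan r<1$.
- In (c), take $r=73.5^\circ$ and $\theta=1$. Then $L<0.86$ and $\tan\theta-\cot\theta<0.92$. In the second condition, the left side exceeds $0.740$ and the right side is below $0.734$.
- In (d), take $\theta=\vartheta_d\le\pi/3$. By (4), the second condition is exactly $r>\rho_d$. Equation (4) also gives $\rho_d>1.25$ and $\tan\theta-\cot\theta=4/\sqrt{m^2-4}$. For $m=4$, we have $L<2\pi/3-1.25<\sqrt{12}/4$. For $m\ge5$, we have $L<3\pi/4-1.25<\sqrt{21}/4$. Hence the first condition holds.

For the last assertion of the theorem, apply Lemma 4 to $U$ in case (b), with $r=64^\circ$. The local minimizer projects to a local minimizer on $SO(3)^n$, which is untwisted because its links are shorter than $\pi/4$.

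Some path of links leads from a measurement in $C_r$ to a node with $\langle q_i,e\rangle<0$. The link lengths tend to zero as $N\to\infty$, so for large $N$ some quaternion on this path is arbitrarily close to the equator. The corresponding estimate is more than $128^\circ$ from $R_c$. ∎

## References

Absil, P.-A. and Kurdyka, K. (2006). On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55.

Beinert, R., Bresch, J. and Steidl, G. (2023). Denoising of sphere- and SO(3)-valued data by relaxed Tikhonov regularization. arXiv:2307.10980.

Brezis, H. and Coron, J.-M. (1983). Large solutions for harmonic maps in two dimensions. *Comm. Math. Phys.*, 92.

Condat, L. (2022). Tikhonov regularization of sphere-valued signals. arXiv:2207.12330.

Hatanaka, T. and Fujita, M. (2011). Cooperative estimation of 3D target motion via networked visual motion observer. arXiv:1107.5108.

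Hatanaka, T., Nishi, T. and Fujita, M. (2012). Vision-based cooperative estimation of averaged 3D target pose under imperfect visibility. arXiv:1204.2385.

Jäger, W. and Kaul, H. (1979). Uniqueness and stability of harmonic maps and their Jacobi fields. *Manuscripta Math.*, 28.

Kohn, R. V. and Sternberg, P. (1989). Local minimisers and singular perturbations. *Proc. Roy. Soc. Edinburgh A*, 111.

Lawson, H. B. and Simons, J. (1973). On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.*, 98.

Leung, P.-F. (1982). On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Math. 949.

Li, Y., Feng, J. and Tayebi, A. (2026). Leader-follower attitude synchronization of rigid-body systems on SO(3). arXiv:2609.25580.

Ling, S. (2026). Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.

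Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna.

Markdahl, J. (2021). Synchronization on Riemannian manifolds: multiply connected implies multistable. *IEEE Trans. Automatic Control*, 66.

Markdahl, J., Thunberg, J. and Gonçalves, J. (2018). Almost global consensus on the n-sphere. *IEEE Trans. Automatic Control*, 63.

McRae, A. D. and Boumal, N. (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optimization*, 34. arXiv:2307.02941.

Sarlette, A. and Sepulchre, R. (2009). Consensus optimization on manifolds. *SIAM J. Control Optim.*, 48.

Schoen, R. and Uhlenbeck, K. (1984). Regularity of minimizing harmonic maps into the sphere. *Invent. Math.*, 78.

Tron, R., Afsari, B. and Vidal, R. (2012). Intrinsic consensus on SO(3) with almost-global convergence. *Proc. IEEE Conference on Decision and Control*.
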